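\documentclass[11pt]{article}

\usepackage[a4paper, margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\defn}{\textbf}
\newcommand{\pred}{\hat{\sigma}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reach}{\rightsquigarrow}

\title{\textbf{Incremental Strongly Connected Components with \\ Subpolynomial Dependence on the Prediction Error}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A prediction of future updates can speed up a dynamic graph algorithm, but the gain depends on how well the algorithm absorbs errors. We study this question for incremental strongly connected components (SCC), where $m$ directed edges arrive one at a time and their order is predicted in advance. If each edge arrives within $\eta\geq 1$ steps of its predicted time, a data structure of Deng et al.\ takes $O(\eta\, m\log m)$ total time. We give a Las Vegas data structure with constant query time and expected total time
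\[
O(m\log m)+m\cdot 2^{O(\sqrt{\log\eta\log\log\eta})}.
\]
The cost of the error is thus subpolynomial in $\eta$, and it is added to the offline cost instead of multiplying it. In particular, the total time is $O(m\log m)$ for every polylogarithmic error. The bound also holds if up to $\eta$ edges are unpredicted or arrive arbitrarily early. The main tool is a combinatorial data structure that maintains the SCCs of $k$ vertices, chosen online, in $k^{o(1)}$ expected amortized time per insertion, however large the graph is.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many incremental graph problems become much easier when the order of insertions is known. Algorithms with predictions~\cite{MV22} try to keep this advantage when the order is known only approximately. Such an algorithm should match the offline cost on a perfect prediction (\emph{consistency}), remain efficient on a useless one (\emph{robustness}), and slow down gradually in between (\emph{smoothness}). This paper concerns smoothness: how large can the error be before it affects the running time?

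\subparagraph*{Incremental SCC.}
A directed graph starts with $n$ vertices and no edges, and receives edges $\sigma=e_1,\dots,e_m$. Let $G_t$ be the graph after $t$ insertions. Two vertices lie in the same \defn{strongly connected component} (SCC) if each can reach the other. After every insertion, a data structure must be able to name the SCC of any given vertex. If $\sigma$ is known in advance, divide and conquer solves the problem in $O(m\log m)$ time~\cite{Tarjan83,Radecki21}.

\subparagraph*{Learned Incremental SCC.}
Deng et al.~\cite{Deng26} consider the online problem in which the algorithm first receives a permutation $\pred$ of $\sigma$. The \defn{error} $\eta$ is the largest difference between the positions of an edge in $\sigma$ and in $\pred$. Their main theorem is a deterministic data structure with $O(1)$ query time and total time $O(m\log m\cdot\max\{\eta,1\})$. It follows the offline recursion and rebuilds each recursive call $O(\eta)$ times. This bound matches the offline one only for constant $\eta$.

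\subsection{Our Contributions}

We reduce the dependence on the error from linear to subpolynomial, and we separate it from the factor $\log m$. Logarithms are binary, and
\[
g(x)=2^{\sqrt{\log(x+4)\,\log\log(x+4)}}=x^{o(1)}.
\]
We also use a more forgiving error measure. The \defn{robust error} $\eta^*$ is the least integer $h\ge1$ such that no edge arrives more than $h$ steps late, and at most $h$ edges are unpredicted or arrive more than $h$ steps early. In the model of~\cite{Deng26} we have $\eta^*\le\max\{\eta,1\}$.

\begin{theorem}\label{thm:main}
There is a Las Vegas data structure that, given a prediction with robust error $\eta^*$, maintains the SCCs of a graph under $m$ edge insertions in expected total time
\[
O(m\log m)+m\cdot g(\eta^*)^{O(1)}.
\]
It names the SCC of a given vertex in $O(1)$ worst-case time, and it does not need to know $\eta^*$.
\end{theorem}

For a small constant $c>0$, the total time is $O(m\log m)$ whenever
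\[
\eta^*\le 2^{c(\log\log m)^2/\log\log\log m},
\]
a threshold that exceeds every fixed power of $\log m$.

We use the prediction only to split the input into instances that may have many edges but have few online insertions. These instances are solved by the following result, which uses no predictions.

\begin{theorem}\label{thm:marked}
Let $n,m,k\geq1$ be given. Consider an $n$-vertex graph, initially without edges, and an online sequence of at most $m$ edge insertions and at most $k$ operations that \defn{mark} a vertex. There is a Las Vegas data structure with expected total time $(n+m+k)\cdot g(k)^{O(1)}$ that \defn{reports} pairs of vertices so that:
\begin{enumerate}
\item every pair is strongly connected at the time it is reported; and
\item after every operation, the SCC of each marked vertex is a class of the equivalence relation generated by the reported pairs.
\end{enumerate}
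\end{theorem}

Searching forward and backward from each marked vertex would cost $O(k)$ per edge. The overhead in Theorem~\ref{thm:marked} is subpolynomial in $k$ and has no factor that depends on $m$.

\subparagraph*{Main Idea.}
We attach a large strongly connected gadget to each marked vertex, so that only large SCCs need to be found. We then cover the graph by changing subgraphs in which each vertex has fewer ancestors and descendants, by a factor $B=g(k)^{\Theta(1)}$. Every SCC either contains a randomly sampled pivot, which finds it, or lies inside one of the subgraphs. After about $\log_B k$ rounds, no subgraph has room for a large SCC.

The difficulty is to limit how often vertices move between subgraphs. Suppose vertices were grouped by the sets of pivots they reach and are reached from. A vertex could then move about $B$ times in a round, which would cancel the progress. We instead assign prices to the subgraphs and let each vertex choose a cheap one. A potential function shows that a round causes only $\operatorname{polylog}k$ moves per vertex on average, although computing them takes $B^{O(1)}$ time per vertex. Only the moves compound from round to round.

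\subparagraph*{Robustness to Error.}
Since $\eta^*\le m$, the expected time is always at most $m\cdot g(m)^{O(1)}=m^{1+o(1)}$, without any fallback algorithm. The bound also tolerates outliers. Take a sequence with error $\eta\ge1$, and insert $k$ unpredicted edges or move $k$ edges to arbitrary earlier positions. Then $\eta^*\le\eta+k$. The remedy suggested in~\cite{Deng26} is to restart for each outlier, which has a cost linear in $k$.

\subparagraph*{Comparison with Worst-Case Approaches.}
Algorithms based on topological orders take $\tilde O(n^2)$~\cite{BFGT15} or $\tilde O(m^{4/3})$~\cite{BK20,BDP21} total time. Chen et al.~\cite{CKLMP24} use an interior point method to obtain deterministic total time $m\cdot e^{O(\log^{167/168}m\log\log m)}$. Our expected bound is smaller than theirs for every value of the error. Related flow algorithms have since improved: there is a simpler and faster min-ratio cycle data structure~\cite{KMPS26}, and a recent preprint solves static minimum-cost flow in near-linear expected time~\cite{Flow26}.

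The overheads of these methods grow with $m$ even when the prediction is good. Combining~\cite{Deng26} with a worst-case algorithm of amortized cost $f(m)$ gives total time $O(m\min\{\eta\log m,f(m)\})$. For any $f(m)=\omega(\log m)$, including a polylogarithmic one, Theorem~\ref{thm:main} improves on this combination for all superconstant $\eta$ below the threshold displayed above.

\subsection{Additional Related Work}

\subparagraph*{Dynamic Graphs with Predictions.}
Predicted update sequences have been studied for reachability, shortest paths and other problems~\cite{BFNP24,HSSY24,LS24,MMNNS25}. Our reduction in Section~\ref{sec:warmup} uses the combining times of Deng et al.~\cite{Deng26}, together with their observation that errors of size $\eta$ shift these times by $O(\eta)$.

\subparagraph*{Sources of the Techniques.}
Splitting a graph by the ancestors and descendants of random pivots goes back to Fleischer, Hendrickson and P{\i}nar~\cite{FHP00}. Bernstein and Chechik~\cite{BC18} use such a partition for incremental cycle detection, and theirs is the closest precursor of our rounds. We measure progress by a logarithmic potential of a flow that stays feasible under insertions. This idea comes from incremental interior point methods~\cite{BLS23,CKLMP24}, and is related to the entropy of a partial order~\cite{KK95}. Our pricing scheme combines Rosenthal's potential~\cite{Rosenthal73}, proportional allocation~\cite{AZM18} and rounding by exponential clocks~\cite{BNS13}. Lemma~\ref{lem:crown} is a capacitated form of the decomposition of Nemhauser and Trotter~\cite{NT75}. We prove the forms of these tools that we need.

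\section{Preliminaries}\label{sec:prelim}

We fix the model, and then derive Theorem~\ref{thm:main} from Theorem~\ref{thm:marked}.

\subsection{Model and Notation}

We work on a word RAM that can draw a uniformly random integer from a given range in constant time. As in~\cite{Deng26}, Theorem~\ref{thm:main} assumes that $G_m$ has no isolated vertices, so $n\le 2m$, and that every predicted edge eventually arrives. We allow $\sigma$ to contain further edges.

Let $i(e)$ and $\hat\imath(e)$ be the positions of $e$ in $\sigma$ and $\pred$, with $\hat\imath(e)=\infty$ if $e$ is unpredicted. An edge is \defn{$h$-early} if $\hat\imath(e)>i(e)+h$. Thus $\eta^*$ is the least $h\geq 1$ such that $i(e)\le\hat\imath(e)+h$ for all $e$ and at most $h$ edges are $h$-early. Let $\hat G_t$ be the graph of the edges with $\hat\imath(e)\le t$.

We name an SCC by its smallest vertex. Query answers then depend only on the input, so an adversary that sees them learns nothing about the random bits. We may therefore fix the input sequence in the analysis.

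\subsection{Warm Up: From Predictions to Marked Vertices}\label{sec:warmup}

The \defn{combining time} $C(e)$ of a predicted edge $e$ is the first $t\geq0$ at which its endpoints are strongly connected in $\hat G_t$, or $\infty$ if there is none. All combining times can be computed in $O(m\log m)$ time by the offline algorithm~\cite{Tarjan83,Radecki21}; see also~\cite[Section~2.2]{Deng26}. That algorithm computes the SCCs at the middle time, passes the edges inside them to the first half of the time range, and contracts them for the second half. We run it once and bucket the edges by combining time.

\subparagraph*{Labels.}
We keep a partition of the vertices, initially into singletons. Each vertex points to its part, and each part stores its smallest vertex. When a reported pair lies in two different parts, we merge them by relabeling the smaller one. This costs $O(n\log n)$ in total, plus $O(1)$ per report. The partition is never reset.

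\subparagraph*{Guessing the Error.}
A guess $h$ is \defn{valid} at time $t$ if $\hat G_{t'-h}\subseteq G_{t'}$ for all $t'\le t$, and at most $h$ of $e_1,\dots,e_t$ are $h$-early. Every $h\ge\eta^*$ is valid at all times. We start with $h=1$. When $e_t$ arrives, we first double $h$ until it is valid. For the current guess we run two instances of Theorem~\ref{thm:marked}.

The \defn{global instance} receives every edge and marks the tail of every $h$-early edge. It has at most $|\pred|+h$ insertions and $h$ marks. When the guess changes, we rebuild it by replaying the input.

The \defn{local instance} serves a block of times $s+1,\dots,s+h$. A new block begins when the previous one ends or the guess changes. The \defn{candidates} of the block are the predicted edges with
\[
s-h<C(e)\le s+2h.
\]
The vertices of the instance are the SCCs of $G_s$ that are incident to candidates, each represented by its smallest vertex. At the start of the block we insert the candidates that have already arrived. When a candidate arrives during the block, we insert it and mark its tail. There are at most $h$ marks.

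\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:marked}]
We show by induction on $t$ that the partition consists of the SCCs of $G_t$. Every reported pair is strongly connected. So it suffices to show that an SCC $S$ of $G_t$ that is not an SCC of $G_{t-1}$ becomes a single part. Both endpoints of $e_t$ lie in $S$, and they are not strongly connected in $G_{t-1}$.

If some edge of $G_t[S]$ is $h$-early, then $S$ contains a marked vertex of the global instance, and we are done. Otherwise $G_t[S]\subseteq\hat G_{t+h}$, so every edge $e$ of $G_t[S]$ has $C(e)\le s+2h$. If $C(e)\le s-h$, then the endpoints of $e$ are strongly connected in $\hat G_{s-h}\subseteq G_s$. Hence each edge of $G_t[S]$ is a candidate or lies inside an SCC of $G_s$, and $e_t$ is a candidate. The image of $S$ in the local instance is therefore strongly connected and contains a marked vertex, as required.

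Now fix a guess $h\le 2\eta^*\le 2m$. Checking its validity costs $O(m)$ in total. There are at most $m/h+1$ blocks, and each edge is a candidate in at most three of them. So all instances for this guess take expected time $m\cdot g(h)^{O(1)}$ together. The number of guesses is $O(1+\log\eta^*)$, which is absorbed by $g(\eta^*)^{O(1)}$. The combining times, the labels, and one lookup of $\hat\imath(e)$ per edge cost $O(m\log m)$.
\end{proof}

\section{Incremental SCC with Marked Vertices}\label{sec:algo}

We now describe the data structure of Theorem~\ref{thm:marked}. Let $K=\max\{10k,K_0\}$, where $K_0$ is a sufficiently large absolute constant, and set
\[
\lambda=\lceil\log^2K\rceil,\quad \kappa=\lambda^2,\quad B=\lceil g(K)\rceil,\quad d=\lceil\log_BK\rceil,\quad
\theta=3\kappa\Big\lceil\frac{2(n+2m)}{K}\Big\rceil,\quad N=K\theta .
\]
Then $\lambda\le B$ and $\lambda^d=B^{O(1)}=K^{o(1)}$. It suffices to achieve expected time $N\cdot B^{O(1)}$.

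\subsection{Subproblems}

We work in a bounded-degree graph $\Gamma$, whose vertices we call \defn{nodes}. Each input vertex \defn{owns} a path of nodes with arcs in both directions, initially a single node. To insert an edge $(u,v)$, we append one node to the path of $u$ and one to the path of $v$, and add an arc from the first to the second. To mark $v$, we append $4\theta+1$ nodes to its path; these nodes form an \defn{anchor}.

There are at most $n+2m+k(4\theta+1)\le N$ nodes, each with at most three neighbors. Two nodes are strongly connected exactly when their owners are. The initialization and each operation count as one \defn{step}. A step never adds an arc between two old nodes.

A \defn{subproblem} is a set of nodes $Z_t$ that changes with the step $t$, starts empty, and has the following property.

\begin{quote}
\defn{Persistence.} If $u,v\in Z_{t-1}\cap Z_t$ and $u$ reaches $v$ in $\Gamma[Z_{t-1}]$, then $u$ reaches $v$ in $\Gamma[Z_t]$.
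\end{quote}

Each time a node enters a subproblem, we regard it as a new \defn{copy}, which lasts until the node leaves. The \defn{volume} of a family of subproblems is its total number of copies over all steps.

Within a subproblem, $u\reach v$ means that $u$ currently reaches $v$ in the induced graph, possibly by an empty path. Let $\In(v)=\{u:u\reach v\}$ and $\Out(v)=\{u:v\reach u\}$. The members of $\In(v)\cup\Out(v)$ are the \defn{relatives} of $v$.

The data structure is a pipeline of \defn{stages}, each of which turns one family of subproblems into another. In each step, a stage receives the changes to its input, processes them completely, and passes on the net changes to its output. Each stage has its own random bits and an integer scale $L$ with $\theta\le L\le N$. It samples \defn{pivots} independently at rate $r=\lambda/L$, and maintains $\In(p)$ and $\Out(p)$ for every pivot $p$.

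These sets are cheap to maintain. Each copy lists the sets that contain it. By persistence, a copy leaves a set only when it or the pivot leaves the subproblem. After a step, every arc that leaves the surviving part of $\Out(p)$ within the subproblem ends at a new copy. So we can resume the searches by reading the lists of the neighbors of the new copies, and likewise for $\In(p)$. This takes $O(1)$ dictionary operations per copy and per addition to a set. Our dictionaries are search trees with $K^{O(1)}$ keys, so an operation costs $O(\log K)$.

\subsection{Market Data Structure}\label{sec:market}

Stages assign copies to output subproblems by means of a \defn{market}. A market has positive integer parameters $q$, $\Lambda$ and $U\ge3\kappa$, and changing sets of \defn{clients} and \defn{options}. Each client $v$ has a set $O(v)$ of available options, which always includes a \defn{default option} $\varnothing$. If $o\in O(v)$, we call $v$ a client of $o$.

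\subparagraph*{Tokens and Prices.}
Each client distributes $q$ tokens among its options. Let $x_{vo}$ be the number of tokens that $v$ has on $o$. Every option $o\ne\varnothing$ has a \defn{supply} $F_o\ge1$, initially $1$. Its \defn{weight}, \defn{length} and \defn{target price} are
\[
w_o=U+\sum_v x_{vo},\qquad \ell_o=\frac{w_o}{U F_o},\qquad \pi_o=\kappa\log\ell_o .
\]
It also has an integer \defn{price} $c_o$, initially $0$. Whenever $|\pi_o-c_o|\ge1$, we move $c_o$ one unit toward $\pi_o$. The default option has the fixed price $c_\varnothing=\pi_\varnothing=\Lambda$.

A \defn{token operation} places, moves or withdraws a single token. It changes a target price by at most $\kappa\log(1+1/U)\le1/2$, and supply changes will obey the same bound of $1/2$. Hence $|\pi_o-c_o|<1$ after every operation, and $|\pi_o-c_o|\le1/2$ just after $c_o$ changes.

\subparagraph*{Updates.}
In a step, we first move the tokens on discarded options to $\varnothing$, and withdraw the tokens of departing clients. We then add the new options and clients and enlarge the sets $O(v)$. A new client places its tokens on $\varnothing$. Finally we \defn{stabilize}: while some client $v$ has options $o,o'$ with
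\begin{equation}\label{eq:move}
x_{vo}\,2^{c_o}\ \ge\ 16\,(x_{vo'}+1)\,2^{c_{o'}},
\end{equation}
it moves one token from $o$ to $o'$. We call these moves \defn{voluntary}.

\subparagraph*{Choices.}
Each option, including $\varnothing$, draws an independent exponential variable $\xi_o$ of mean $1$, called its \defn{clock}. At the end of a step, each client \defn{chooses} the available option that minimizes $\xi_o2^{c_o}$. A \defn{switch} is a change in a client's choice from one step to the next. Clients with the same options make the same choice, even if their tokens are placed differently. Tokens, supplies and prices never depend on the clocks.

\subsection{Cluster Stage}

This stage samples each input copy as a pivot with probability $r$. It uses one market, with
\[
q=8B,\qquad U=qL,\qquad \Lambda=4\kappa,
\]
whose clients are the input copies. All supplies stay equal to $1$.

In the \defn{two-sided} version, each pivot $p$ offers two options, one to the copies in $\In(p)$ and one to the copies in $\Out(p)$. In the \defn{one-sided} version, each input subproblem comes with a \defn{short side}, either $\In$ or $\Out$, and its pivots offer only the option on that side. The options of a pivot are discarded when it leaves.

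Each non-default option gives an output subproblem, its \defn{cluster}, which consists of the copies that currently choose it. Each input subproblem also gives an output subproblem, its \defn{remainder}, which consists of its copies that currently choose $\varnothing$.

\subsection{Bracket Stage}

This stage treats each input subproblem $Z$ separately, and divides its lifetime into \defn{epochs}. The first epoch starts when $Z$ first becomes nonempty. An epoch that starts at step $s$ has capacity $U=2\max\{|Z_s|,L\}$ and works with the growing set $W_t=Z_s\cup\dots\cup Z_t$. At the first step at which $|W_t|$ would exceed $U$, we empty the outputs of the epoch and start a new one. Within an epoch, $\reach$ refers to $\Gamma[W_t]$.

Each node that enters $W_t$ becomes a pivot of the epoch with probability $r$. A node is \defn{resolved} once it is strongly connected to a pivot in $\Gamma[W_t]$. Whenever a node enters $\In(p)\cap\Out(p)$, we \textbf{report} its owner together with the owner of $p$. These are the only reports that the data structure makes.

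\subparagraph*{Brackets.}
Each epoch has its own market, whose clients are the nodes of $W_t$. Its parameters are the capacity $U$ and
\[
q=(\beta+1)^2\ \text{ with }\ \beta=\lceil3rU\rceil,\qquad \Lambda=\kappa\lambda .
\]
Add a formal source $\bot$ that reaches everything and a formal sink $\top$ that is reached by everything. The non-default options are the \defn{brackets}: the pairs $(a,b)$ with $a\ne b$ and $a\reach b$, where $a$ is a pivot or $\bot$, and $b$ is a pivot or $\top$. The bracket $(a,b)$ is available to the nodes $v$ with $a\reach v\reach b$. No client or option is removed during an epoch.

\subparagraph*{Splitting Supply.}
A pivot $p$ is \defn{strictly inside} $(a,b)$ if $a\reach p\reach b$, but neither $p\reach a$ nor $b\reach p$. Such a triple $(a,p,b)$ is \defn{violated} if
\[
\min\{\ell_{ap},\ell_{pb}\}>\tfrac34\,\ell_{ab}.
\]
To \defn{split} it, let $\delta$ be the largest power of two (with a possibly negative exponent) that is at most $\min\{F_{ap},F_{pb},F_{ab}\}/(8\kappa)$, and set
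\[
F_{ap}\gets F_{ap}+\delta,\qquad F_{pb}\gets F_{pb}+\delta,\qquad F_{ab}\gets\max\{1,F_{ab}-\delta\}.
\]
This changes each target price by less than $1/2$. In each step in which $W_t$ grows, we alternate between stabilizing and splitting one violated triple, until the market is stable and no triple is violated. Only then do the clients choose.

\subparagraph*{Output.}
A bracket $(a,b)\in O(v)$ is \defn{barred} for $v$ if $v$ is resolved, or if for some pivot $p$ the node $v$ has an option $(a,p)$ or $(p,b)$ of price less than $c_{ab}-2\lambda$. The stage \defn{aborts} if an unresolved node chooses $\varnothing$ or a bracket that is barred for it.

Each bracket gives an output subproblem $Z^{ab}$, updated at the end of each step. An unresolved node joins $Z^{ab}$ when it chooses $(a,b)$. It stays until $(a,b)$ is barred for it, even if its choice changes earlier. This delay is what makes the output persistent.

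\subsection{The Full Algorithm}\label{sec:full}

There are $d$ \defn{rounds}. The input of the first round is the single subproblem that contains all nodes of $\Gamma$. Round $j$ has scale $L=\theta B^{d-j}$ and consists of four stages.
\begin{enumerate}
\item A two-sided cluster stage turns the input into clusters $\mathcal C_1$ and remainders $\mathcal R_1$.
\item A bracket stage turns $\mathcal C_1$ into a family $\mathcal B$.
\item A two-sided cluster stage turns $\mathcal B$ into clusters $\mathcal C_2$ and remainders $\mathcal R_2$.
\item A one-sided cluster stage turns $\mathcal C_2$ into clusters $\mathcal C_3$ and remainders $\mathcal R_3$. A member of $\mathcal C_2$ that comes from an option $\Out(p)$ has short side $\In$, and one that comes from $\In(p)$ has short side $\Out$.
\end{enumerate}
The output of the round is $\mathcal R_1\cup\mathcal R_2\cup\mathcal R_3\cup\mathcal C_3$.

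A \defn{run} of this pipeline \defn{fails} if a bracket stage aborts, if its total time exceeds $NB^c$ for a suitable absolute constant $c$, or if some output subproblem of the last round contains an entire anchor. The last condition is checked with counters. After a failure, we start a new run with fresh random bits and replay all operations so far.

\section{Running Time Analysis}\label{sec:analysis}

The goal of this section is to show that a run fails with probability at most $1/2$. We analyze the pipeline on the whole input sequence without its time limit. The first lemma holds for all random choices and is also needed for correctness.

\begin{lemma}\label{lem:structure}
As long as a stage has not aborted, its outputs are persistent. Moreover, in a bracket stage, if $u,v\in Z^{ab}_t$, then no pivot $p$ satisfies $u\reach p\reach v$ at step $t$.
\end{lemma}

\begin{proof}
In a cluster stage, $u\reach z\reach v$ implies $O(u)\cap O(v)\subseteq O(z)\subseteq O(u)\cup O(v)$. So if $u$ and $v$ choose the same option, then $z$ chooses it too. Reachability in an output subproblem is thus the restriction of reachability in its input subproblem, and persistence is inherited.

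In a bracket stage, $(a,b)$ is available and not barred for every member of $Z_t^{ab}$. Suppose that two members satisfy $u\reach p\reach v$. Neither is resolved, so $p$ is strictly inside $(a,b)$. The triple is not violated, so by symmetry we may assume $\ell_{ap}\le\frac34\ell_{ab}$. Then
\[
c_{ap}<c_{ab}-\kappa\log(4/3)+2<c_{ab}-2\lambda .
\]
Since $(a,p)\in O(u)$, the bracket $(a,b)$ is barred for $u$, a contradiction.

For persistence, let $u,v\in Z^{ab}_{t-1}\cap Z^{ab}_t$, and let $z$ lie on a path from $u$ to $v$ inside $Z^{ab}_{t-1}$. By the previous paragraph, $z$ is not resolved at step $t$. Every option $(a,p)$ of $z$ is an option of $u$, and every option $(p,b)$ of $z$ is an option of $v$. So $(a,b)$ is not barred for $z$, and the whole path survives.
\end{proof}

\subsection{Cost of a Market}

Consider the entire history of a market. Let $T$ be the number of token operations, and $J$ the number of times a non-default option is added to a set $O(v)$. Let $\Xi$ be the sum of $w_o|\Delta\pi_o|$ over all supply changes, where $\Delta\pi_o$ is the resulting change in the target price. Put $A=\kappa T+\Xi+J$.

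\begin{lemma}\label{lem:market}
Suppose that no non-default option ever has more than $U$ clients at once. Then there are $O(A/U)$ price changes, and the market can be maintained with $O(A)$ heap operations. The expected number of switches, over the clocks, is $O(A/q)$.
\end{lemma}

\begin{proof}
Consider a price change of $o$ at which the weight of $o$ is $w$. Let $T'$ and $\Xi'$ be the contributions of $o$ to $T$ and $\Xi$ since its previous price change, or since its creation. In this period $\pi_o$ has moved by at least $1/2$. If the weight was below $w/2$ at some point of the period, then $T'\ge w/2$. Otherwise each token operation moved $\pi_o$ by at most $3\kappa/w$, so $1/2\le3\kappa T'/w+2\Xi'/w$. In both cases $w\le6\kappa T'+4\Xi'$. Summing gives
\begin{equation}\label{eq:weights}
\sum_{\text{price changes}}(\text{weight of the option at that moment})=O(A).
\end{equation}
Weights are at least $U$, so there are $O(A/U)$ price changes. Each client keeps its options in three heaps, keyed by $x_{vo}2^{c_o}$, by $(x_{vo}+1)2^{c_o}$ and by $\xi_o2^{c_o}$. A token operation or a change of availability updates $O(1)$ entries, and a price change updates $O(U)$ entries. This gives $O(A)$ heap operations.

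At the end of a step, \eqref{eq:move} fails for every pair of options. So $x_{vo'}\le16(x_{vo}+1)2^{c_o}2^{-c_{o'}}$ for all $o,o'\in O(v)$, and the left-hand sides sum to $q$ over $o'$. Since $\xi_o2^{c_o}$ is exponential with rate $2^{-c_o}$,
\begin{equation}\label{eq:choice}
\Pr[v\text{ chooses }o]=\frac{2^{-c_o}}{\sum_{o'\in O(v)}2^{-c_{o'}}}\le\frac{16(x_{vo}+1)}{q}.
\end{equation}
In particular, the expected number of clients that choose an option $o\neq\varnothing$ is at most $16w_o/q$.

If $v$ switches from $o$ to $o'$ in a step, then in that step $o$ was removed from $O(v)$, or $o'$ was added to $O(v)$, or one of the two prices changed.

For a removal we apply~\eqref{eq:choice} before the step, and for an addition we apply it after the step. All tokens counted on the right of~\eqref{eq:choice} are then moved during the step. So these cases contribute $O((T+J)/q)$ in total.

If the price of an option changes during a step, we count all clients that choose it before or after the step. Its weight at either time differs from its weight at the price change by at most the number of token operations on it in that step. By~\eqref{eq:weights}, this case contributes $O(A/q)$ in total.
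\end{proof}

To bound $T$ and $\Xi$ we use the potential
\[
\Phi=\sum_{v,o}\log(x_{vo}!)+\Lambda\sum_vx_{v\varnothing}
+\kappa\sum_{o\ne\varnothing}\Big(\sum_{i=U+1}^{w_o}\log\frac iU-w_o\log F_o\Big).
\]
Creating an option or making it available to a client does not change $\Phi$.

\begin{lemma}\label{lem:potential}
A voluntary move decreases $\Phi$ by at least $1$. Placing a token on $\varnothing$ increases $\Phi$ by at most $\Lambda+\log q$. If all supplies equal $1$, then $\Phi\ge0$, and taking a token off an option does not increase $\Phi$.
\end{lemma}

\begin{proof}
Taking a token of $v$ off $o$ decreases $\Phi$ by the old value of $\log x_{vo}+\pi_o$. Placing one on $o'$ increases $\Phi$ by the new value of $\log x_{vo'}+\pi_{o'}$. The old value of $\pi_o$ exceeds $c_o-1$, and the new value of $\pi_{o'}$ is below $c_{o'}+3/2$, where the prices are those before the move. So under~\eqref{eq:move} the net decrease is at least $4-5/2\ge1$. The other claims follow from the same formulas, because $\pi_o\ge0$ when $F_o=1$.
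\end{proof}

\subsection{Analysis of the Stages}

The input of a stage is independent of the random bits of that stage, so we treat it as fixed. Throughout this subsection the input has $K^{O(1)}$ subproblems and volume at most $M$, where $N\le M\le KN$. Since $L\ge N/K$, we have $M/L\le K^2$. All hidden constants are absolute; they do not depend on the round or on $K_0$.

An event is \defn{likely} if it has probability $1-O(1/\lambda)$. Let $\eps=2^{-\lambda/8}$. For every constant $C$ we have $\eps K^C\le1/\lambda$ once $K_0$ is large enough. We use this repeatedly with Markov's inequality.

The clocks of a stage are \defn{regular} if $|\log\xi_o|\le\lambda$ for every option $o$, and no difference $\log\xi_o-\log\xi_{o'}$ with $o\ne o'$ is within $2^{1-\lambda}$ of an integer. The density of $\log\xi_o$ is bounded, so regularity is likely whenever there are $K^{O(1)}$ options. With regular clocks,
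\begin{equation}\label{eq:gap}
\text{no client chooses an option $o$ if it has an option of price less than $c_o-2\lambda$.}
\end{equation}

\subparagraph*{Precision.}
The algorithm stores $\log\xi_o$, clipped to $[-\lambda,\lambda]$, to within $2^{-\lambda}$, and breaks ties by a fixed order on the options. For regular clocks this gives the same choices as exact values. Supplies are multiples of $2^{-\lceil\log(16\kappa)\rceil}$, and we will bound them by $2K$. To compare $\pi_o$ with an integer $c'$, we compare $\ell_o^\kappa$ with $2^{c'}$ exactly. Thus every arithmetic or heap operation costs $\lambda^{O(1)}$ time.

We call a stage \defn{cheap} if all of the following hold:
\begin{itemize}
\item it does not abort, and it takes time $B^{O(1)}M$;
\item its output has volume $\lambda^{O(1)}M$;
\item it creates $K^{O(1)}$ options, and their clocks are regular;
\item each client gives rise to at most $K^{O(1)}$ output copies.
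\end{itemize}
An output copy is created only when a client arrives or switches. A client switches only when a price changes or its set of options changes, and each option enters and leaves that set at most once. So the last condition holds whenever there are $K^{O(1)}$ options and $K^{O(1)}$ price changes.

We start with the bracket stage. An ordered pair $(u,v)$ of copies in a subproblem is \defn{long} if $|\Out(u)\cap\In(v)|\ge L$ at some step.

\begin{lemma}\label{lem:bracket}
Suppose that the input of a bracket stage has at most $M/L$ subproblems, each with at most $4BL$ nodes at any step. Then each output subproblem has at most $8BL$ nodes at any step. It is likely that the stage is cheap and that its output has at most $\eps^4N^2$ long pairs.
\end{lemma}

\begin{proof}
\emph{Epochs.} Every capacity lies between $2L$ and $8BL$, which proves the first claim. The first epoch of a subproblem, starting at step $s$, has capacity at most $2L+2|Z_s|$. Suppose that an epoch starts at step $s$ and the next one at step $t$, and that $i$ copies enter during steps $s+1,\dots,t$. Then $i>\max\{|Z_s|,L\}$, so the next capacity is at most $4i$. Hence the capacities of all epochs sum to at most $6M$, and there are at most $3M/L$ epochs.

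By a Chernoff bound, an epoch has more than $\beta$ pivots with probability at most $e^{-rU}\le e^{-2\lambda}$. So it is likely that no epoch does, and we assume this when bounding the cost. An epoch then has at most $q=O(\lambda^2B^2)$ brackets and at most $U$ clients, and so $J\le qU$.

\emph{Effect of a split.} For a violated triple, let $\ell=\ell_{ap}+\ell_{pb}>\frac32\ell_{ab}$ and $\gamma=\kappa U\delta\ell/\ln2$. For $0\le z\le1/(8\kappa)$ we have $0.9z\le\ln(1+z)\le z$ and $-\ln(1-z)\le1.1z$. Since $w_o\delta/F_o=U\delta\ell_o$, the split decreases $\Phi$ by at least
\[
\frac{\kappa U\delta}{\ln 2}\,(0.9\,\ell-1.1\,\ell_{ab})\ge\frac\gamma6,
\]
and it adds at most $(1+1.1\cdot\frac23)\gamma\le2\gamma$ to $\Xi$. Let $o$ be a bracket of least supply among the three. Then $\delta\ge F_o/(16\kappa)$ and $\ell\ge\ell_o\ge1/F_o$, so $\gamma\ge U/16$. Thus a split decreases $\Phi$ by at least $U/96$, and by at least a twelfth of its contribution to $\Xi$.

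\emph{Supplies stay small.} View the brackets as arcs. We claim that after $S$ splits, $F$ is a nonnegative combination of simple paths of total mass at most $q+S$. A new bracket adds a one-arc path of mass $1$. A split takes mass $\delta$ of the paths that use $(a,b)$ and inserts $p$ between $a$ and $b$. These paths remain simple: every earlier vertex on such a path reaches $a$, and every later one is reached from $b$, whereas $p$ is strictly inside $(a,b)$. If $F_{ab}$ must then be raised to $1$, we add a one-arc path of mass at most $1$. This proves the claim, and so $F_o\le q+S$ for all $o$.

\emph{Counting operations.} The weights sum to at most $2qU$, so $\Phi\ge-2\kappa qU\log(q+S)$. The potential starts at $0$, and only arriving clients increase it. By Lemma~\ref{lem:potential}, the total decrease due to voluntary moves and splits is therefore at most
\[
qU\big(\Lambda+\log q+2\kappa\log(q+S)\big).
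\]
This decrease is at least $SU/96$. Since $q\lambda^{O(1)}=K^{o(1)}$, the count $S$ never reaches $K$. Hence the total decrease is at most $\lambda^{O(1)}qU$. It follows that $S\le\lambda^{O(1)}q$ and $A\le\lambda^{O(1)}qU$.

By Lemma~\ref{lem:market}, the epoch has $\lambda^{O(1)}q$ price changes and $\lambda^{O(1)}U$ expected switches. We search for a violated triple by trying all $O(\beta^3)$ triples. This happens once per split, and once in each of the at most $U$ steps in which $W_t$ grows. We recompute the barred brackets of a node when a price has changed, when the node has gained an option, or when it becomes resolved. The epoch therefore takes time $B^{O(1)}U$.

The bracket $(\bot,\top)$ is available to every client and has length at most $q+1$. Its price is thus below $\kappa\log(q+1)+1<\Lambda-2\lambda$. By~\eqref{eq:gap}, the stage does not abort if the clocks are regular. Summing over the epochs and applying Markov's inequality to the number of switches, we see that it is likely that the stage is cheap.

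\emph{Long pairs.} Call a pair $(u,v)$ of nodes of an epoch \emph{bad} if, at the first step at which $\Out(u)\cap\In(v)$ has at least $L$ nodes in $\Gamma[W_t]$, this set contains no pivot. A pair is bad with probability at most $(1-r)^L\le e^{-\lambda}\le\eps^8$. There are at most $(6M)^2$ pairs, so it is likely that at most $\eps^5N^2$ are bad. The sets $\Out(u)\cap\In(v)$ only grow during an epoch. So by Lemma~\ref{lem:structure}, every long pair of output copies comes from a bad pair. In a cheap stage, a bad pair gives rise to $K^{O(1)}$ pairs of copies.
\end{proof}

Next we bound the cost of a cluster stage. A copy is \defn{$\tau$-heavy} if it has more than $\tau$ relatives at some step.

\begin{lemma}\label{lem:cluster}
Consider a cluster stage, and fix a set $E$ of at most $3\eps N$ input copies that includes all $8BL$-heavy ones. The number $P$ of ordered pairs of input copies that ever satisfy $u\reach v$ is at most $4UM$. It is likely that the stage is cheap, has at most $\lambda^2M/L$ pivots, and has no pivot in $E$.
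\end{lemma}

\begin{proof}
Charge each pair to the copy that leaves first, breaking ties arbitrarily and letting all copies leave at the end. By persistence, the other copy is still a relative at the last step at which the charged copy is present. So a copy outside $E$ is charged at most $2U$ times, and a copy in $E$ at most $2N$ times. Since $3\eps N\le U$, we get $P\le2UM+6\eps N^2\le4UM$.

The expected number of pivots is at most $rM$, the expected number of pivots in $E$ is at most $3\eps\lambda K$, and the expectation of $J$ is at most $2rP\le8\lambda qM$. So it is likely that there are at most $\lambda^2M/L$ pivots, that none lies in $E$, and that $J\le8\lambda^2qM$. Fix such a set of pivots. Every non-default option then has at most $U$ clients.

Note that $16(q+1)\le2^\lambda$. So by~\eqref{eq:move}, in a stable market,
\begin{equation}\label{eq:near}
x_{vo}\ge1\quad\Longrightarrow\quad c_o\le c_{o'}+\lambda\quad\text{for all }o'\in O(v).
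\end{equation}
Taking $o'=\varnothing$ shows that an option that holds a token has $\pi_o\le5\kappa$, and hence $w_o\le32U$. There are at most $2\lambda^2M/L$ options, so discarding options moves at most $64\lambda^2qM$ tokens to $\varnothing$ in total. Arrivals place at most $qM$ tokens, and departures withdraw at most $qM$.

By Lemma~\ref{lem:potential}, the number of voluntary moves is then $\lambda^{O(1)}qM$. Since $\Xi=0$, we have $A\le\lambda^{O(1)}qM$. Lemma~\ref{lem:market} gives time $B^{O(1)}M$, at most $\lambda^{O(1)}M/L=K^{O(1)}$ price changes, and $\lambda^{O(1)}M$ expected switches. Markov's inequality and the likely regularity of the clocks finish the proof.
\end{proof}

We still have to show that copies in the remainders have few relatives. A copy with many relatives is probably related to a pivot, but the options of that pivot might be too expensive to be chosen. The next lemma identifies a set of copies whose options will have low prices.

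\begin{lemma}\label{lem:crown}
Let $H$ be a finite undirected graph, possibly with loops. There are sets $X,Y$ with $X\cup Y=V(H)$, and for each $x\in X$ a set $\phi(x)\subseteq Y$ of exactly $L$ neighbors of $x$, with the following property. Each $y\in Y$ lies in at most $L$ of the sets $\phi(x)$ and has at most $L$ neighbors outside $X$.
\end{lemma}

\begin{proof}
Build a flow network with a left and a right vertex for each vertex of $H$. Add an arc of capacity $L$ from the source to each left vertex, and from each right vertex to the sink. Add an arc of capacity $1$ from left $u$ to right $v$ whenever $u$ and $v$ are adjacent.

Describe a cut by the set $X$ of left vertices on its sink side and the set $Q$ of right vertices on its source side. Its capacity is $L|X|+L|Q|+e(\overline X,\overline Q)$, where $e$ counts ordered adjacent pairs. Since $e$ is symmetric,
\[
e(\overline X,\overline Q)-e(\overline X\cap\overline Q,\ \overline X\cup\overline Q)=e(Q\setminus X,\ X\setminus Q)\ge0 .
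\]
So replacing $(X,Q)$ by $(X\cup Q,X\cap Q)$ does not increase the capacity, and some minimum cut has $Q\subseteq X$. Take this cut and put $Y=\overline Q$. Then $X\cup Y=V(H)$.

An integral maximum flow saturates the arcs that cross the cut forward and leaves the backward arcs empty. Hence each left $x\in X$ sends one unit to each of $L$ right vertices, all in $Y$; call this set $\phi(x)$. Each right $y\in Y$ receives at most $L$ units, including one from every neighbor outside $X$.
\end{proof}

\begin{lemma}\label{lem:remainder}
Assume the hypotheses of Lemma~\ref{lem:cluster}. If the stage is one-sided, assume also that $|E|\le\eps^2N$, and that every copy outside $E$ always has at most $L$ relatives on the short side. Then it is likely that at most $\eps N$ copies in the remainders are $4L$-heavy.
\end{lemma}

\begin{proof}
A union bound over all steps would introduce a factor $\log m$, so we first group the steps into $K^{O(1)}$ windows. A copy is \emph{disturbed} during a range of steps if, within that range, it enters, leaves, or gains more than $L$ new relatives. Let $s_1$ be the first step, and let $s_{i+1}$ be the first step $t$ such that more than $L/2$ copies are disturbed during $(s_i,t]$. The \emph{windows} are the ranges $[s_i,s_{i+1})$, with the last one extending to the end of the input.

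The ranges $(s_i,s_{i+1}]$ are disjoint, so they contain at most $2M+2P/L$ disturbances in total. By Lemma~\ref{lem:cluster} there are thus $K^{O(1)}$ windows. For a window $[s,s')$, the word ``disturbed'' will refer to the range $(s,s'-1]$. At most $L/2$ copies are disturbed in this sense.

\emph{Two-sided stage.} For each window, apply Lemma~\ref{lem:crown} to the graph on the copies present at step $s$ in which relatives are adjacent. Let $Y'$ be the set of undisturbed copies in $Y$. These objects depend only on the input of the stage.

Call $x\in X$ \emph{served} if $\phi(x)\cap Y'$ contains a pivot, and \emph{unserved} otherwise. Since $|\phi(x)\cap Y'|\ge L/2$, it is unserved with probability at most $e^{-\lambda/2}\le\eps^4$. Call a copy \emph{unlucky} if, at the first step of the window at which it has at least $L$ relatives in $Y'$, none of them is a pivot. This has probability at most $e^{-\lambda}$. So it is likely that, summed over all windows, at most $L$ copies are unserved and at most $\eps^2N$ are unlucky. Assume this together with the conclusions of Lemma~\ref{lem:cluster}, and fix a step $t$ of a window.

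Let $\mathcal O$ be the set of options of the pivots in $Y'$. We claim that each of them has price less than $3.5\kappa$ at the end of step $t$. For each served $x$, fix an option $o(x)$ that was available to $x$ at step $s$ and belongs to a pivot in $\phi(x)\cap Y'$. By persistence it stays available while $x$ is present in the window. Each option equals $o(x)$ for at most $L$ copies $x$.

An option in $\mathcal O$ has at most $3L$ clients that are not served members of $X$. Indeed, its pivot had at most $L$ relatives outside $X$ at step $s$, it has gained at most $L$ relatives since, and at most $L$ copies are unserved.

Let $\nu_i$ be the number of options in $\mathcal O$ of price at least $3\kappa+i\lambda$. An option counted by $\nu_{i+1}$ has weight at least $7U$, so it holds at least $6qL$ tokens. At least $3qL$ of them belong to served copies. By~\eqref{eq:near}, if a served copy $x$ has a token on such an option, then $o(x)$ is counted by $\nu_i$. There are at most $L\nu_i$ such copies, each with $q$ tokens. Hence
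\[
3qL\,\nu_{i+1}\le qL\,\nu_i .
\]
Since $\nu_0\le K^{O(1)}$, we get $\nu_{\lfloor\lambda/2\rfloor}=0$, which proves the claim.

The default price is $4\kappa$. So by~\eqref{eq:gap}, no relative of a pivot in $Y'$ is in a remainder at step $t$. This has two consequences. First, no served copy is in a remainder. As $X\cup Y$ contains all copies present at step $s$, every member of a remainder is then disturbed, unserved, or in $Y'$. Second, by persistence, a member of a remainder that is not unlucky has fewer than $L$ relatives in $Y'$. Such a member therefore has at most $L/2+L+L\le4L$ relatives in its remainder.

So only unlucky copies give rise to $4L$-heavy copies in the remainders. Since the stage is cheap, there are at most $K^{O(1)}\eps^2N\le\eps N$ of the latter.

\emph{One-sided stage.} Let $Y'$ be the set of all undisturbed copies present at step $s$. Define unlucky copies as before, but count only the relatives on the side opposite to the short side. Again it is likely that at most $\eps^2N$ copies are unlucky and that the conclusions of Lemma~\ref{lem:cluster} hold.

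No pivot lies in $E$, so each non-default option has at most $L$ clients. Its weight is thus at most $2U$, and its price is at most $\kappa+1$. By~\eqref{eq:gap}, a member $v$ of a remainder has no option other than $\varnothing$. Say that the short side is $\In$; the other case is symmetric. Then $\Out(v)$ contains no pivot. If $v$ is neither unlucky nor in $E$, it follows that $|\Out(v)|\le L+L/2$ and $|\In(v)|\le L$. The other input copies give rise to at most $K^{O(1)}\cdot2\eps^2N\le\eps N$ output copies.
\end{proof}

\subsection{Analysis of a Run}

The four stages together reduce the number of relatives by a factor $B$, while the volume grows only by a factor $\lambda^{O(1)}$.

\begin{lemma}\label{lem:round}
Suppose that the input of a round of scale $L$ has $K^{O(1)}$ subproblems, at most $3\eps N$ copies that are $4BL$-heavy, and volume at most $M$, where $N\le M\le\sqrt K N$. Then it is likely that the round does not abort, takes time $B^{O(1)}M$, and has an output of volume $\lambda^{O(1)}M$ with at most $3\eps N$ copies that are $4L$-heavy. In this event the number of subproblems grows by an additive term $K^{O(1)}$.
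\end{lemma}

\begin{proof}
We go through the stages in order, each time conditioning on the likely events of the earlier stages. After each stage we multiply the volume bound by $\lambda^{O(1)}$, so it stays below $KN$.

In the first stage, let $E$ be the set of $4BL$-heavy copies. By Lemmas~\ref{lem:cluster} and~\ref{lem:remainder}, the family $\mathcal R_1$ has at most $\eps N$ copies that are $4L$-heavy. Also, $\mathcal C_1$ has at most $2\lambda^2M/L$ members. Each has at most $4BL$ nodes at any step, because no pivot lies in $E$.

So Lemma~\ref{lem:bracket} applies to the second stage, with the enlarged volume bound. The members of $\mathcal B$ have at most $8BL$ nodes at any step, and $\mathcal B$ has at most $\eps^4N^2$ long pairs.

Lemmas~\ref{lem:cluster} and~\ref{lem:remainder} then apply to the third stage with $E$ empty, and bound the number of $4L$-heavy copies in $\mathcal R_2$ by $\eps N$. The expected number of copies in $\mathcal B$ that form a long pair, in either order, with a pivot of this stage is at most $2r\eps^4N^2\le2\lambda K\eps^4N$. It is likely that there are at most $\eps^3N$ of them. They give rise to at most $\eps^2N$ copies in $\mathcal C_2$, which we take as the set $E$ for the fourth stage.

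Consider any other copy $v$ in $\mathcal C_2$, say in the cluster of an option $\Out(p)$. Every copy that reaches $v$ in this cluster lies in $\Out(p)\cap\In(v)$ in the corresponding member of $\mathcal B$. The pair $(p,v)$ is not long, so $v$ has at most $L$ relatives on the short side. Clusters of options $\In(p)$ are symmetric.

Hence Lemmas~\ref{lem:cluster} and~\ref{lem:remainder} apply to the fourth stage. They bound the number of $4L$-heavy copies in $\mathcal R_3$ by $\eps N$. No pivot of this stage lies in $E$, so the members of $\mathcal C_3$ have at most $L$ nodes at any step and contain no $4L$-heavy copy.

All four stages are cheap, which gives the bounds on time and volume. Finally, $\mathcal R_1$ has one member per input subproblem, and every other output subproblem corresponds to an option created in this round.
\end{proof}

\begin{lemma}\label{lem:run}
For suitable constants $c$ and $K_0$, a run on a fixed input sequence fails with probability at most $1/2$.
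\end{lemma}

\begin{proof}
The input of the first round has volume at most $N$. It has no $4BL$-heavy copy, because $4BL=4\theta B^d\ge N$. The scale drops by a factor $B$ per round, so the conclusion of Lemma~\ref{lem:round} for one round supplies the hypothesis for the next. The volume bounds are at most $\lambda^{O(d)}N=B^{O(1)}N\le\sqrt KN$ throughout. The lemma therefore holds for all rounds with probability $1-O(d/\lambda)\ge1/2$.

In this event no stage aborts, and the total time is $NB^{O(1)}$, which is within the limit for a suitable $c$. The last round has $L=\theta$, so at most $3\eps N<\theta$ of its output copies are $4\theta$-heavy. An entire anchor in one output subproblem would give $4\theta+1$ such copies. So the run does not fail.
\end{proof}

\section{Correctness}\label{sec:correctness}

It remains to check the reports. The following lemma holds for all random choices.

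\begin{lemma}\label{lem:correct}
Every reported pair is strongly connected. If a run completes step $t$ without failing, then the SCC of every marked vertex is a class of the equivalence relation generated by the reports so far.
\end{lemma}

\begin{proof}
A report concerns the owners of two nodes that are strongly connected in an induced subgraph of $\Gamma$. These owners are strongly connected in the input graph.

Let $S$ be the SCC of $\Gamma$ at step $t$ that contains the nodes of a given marked vertex. We follow $S$ through the pipeline. It is contained in the input of the first round. Suppose that it is contained in an input subproblem $Z_t$ of some stage. All nodes of $S$ reach the same pivots and are reached from the same pivots. So they have the same options, and they make the same choice.

In a cluster stage, $S$ therefore lies in a single cluster or remainder. In a bracket stage, $S\subseteq Z_t\subseteq W_t$, and $S$ is an SCC of $\Gamma[W_t]$. If $S$ contains a pivot $p$ of the current epoch, then all nodes of $S$ have entered $\In(p)\cap\Out(p)$. Each of their owners has been reported together with the owner of $p$, and we are done. Otherwise no node of $S$ is resolved. Since the stage has not aborted, the common choice is a bracket $(a,b)$, and $S\subseteq Z^{ab}_t$.

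If $S$ never contained a pivot of a bracket stage along this route, it would end up inside an output subproblem of the last round. But $S$ contains an anchor, so the run would have failed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marked}]
An operation returns only when some run has processed it without failing, so Lemma~\ref{lem:correct} gives both guarantees. Runs are independent, and by Lemma~\ref{lem:run} their expected number is at most $2$. Each takes time $O(NB^c)$. Since $N=O(\kappa(n+m+K))$ and $\kappa\le B^2=g(k)^{O(1)}$, the expected total time is $(n+m+k)\cdot g(k)^{O(1)}$.
\end{proof}

By Section~\ref{sec:warmup}, this also completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

For incremental SCC, a prediction error of $\eta$ adds only $\eta^{o(1)}$ expected time per edge to the offline cost. The same holds when $\eta$ edges are unpredicted or arrive arbitrarily early. The improvement is asymptotic: unlike the data structure of Deng et al., ours is randomized, has large constants, and has not been implemented.

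Three questions remain. Can the overhead $g(\eta)^{O(1)}$ be reduced to $\operatorname{polylog}\eta$? Can the bound of Theorem~\ref{thm:main} be achieved deterministically? Can a few very late edges be tolerated as cheaply as very early ones?

\end{document}
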